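# Dimension-Free Rigidity of the Monge Map in Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that optimality of a transport map can be verified from its Jacobian at random points. For a log-concave source, the excess cost of any Sobolev map is at most an absolute constant, times the variance of the source, times the $L^2$ distance of the Jacobian from the symmetric positive semidefinite matrices. We deduce a linear estimate of the distance to the Monge map that involves neither the potential nor the optimal value. The main step is a dimension-free Lusin theorem for convexity, for which log-concavity is also shown to be necessary.

## 1 Introduction

Optimal transport (OT) maps between high-dimensional distributions are now computed by training neural networks. The output of such a solver should have two properties: it should reproduce the target distribution, and it should do so at the least cost. The first requirement is shared by all generative models. The second is specific to OT and is hard to check, because it compares the learned map with all its rearrangements.

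The starting point of this work is the analysis of semi-dual neural optimal transport (NOT) by Selitskiy and Millard (2026). Earlier error bounds assumed that the learned potential $\psi$ has a global convexity property. They observed that training does not enforce this. Under Caffarelli's regularity assumptions, they proved for all uniformly Lipschitz $\psi$ that
$$\|t-T^\star\|_{L^2(\mu)}^2\lesssim \big|F(\psi,t)-\tfrac12W_2(\mu,\nu)^2\big|+d_{KR}(t_\sharp\mu,\nu).\tag{1}$$
Here $F$ is the training objective and $d_{KR}$ is the Kantorovich–Rubinstein distance. As they point out, the optimal value in (1) is rarely available. What can be observed is local: derivatives of the networks at sampled points.

We show that this local information is enough. Let $\mathcal D(t)$ measure, in $L^2(\mu)$, how far the Jacobian of $t$ is from being symmetric and positive semidefinite. For every log-concave $\mu$ on $\mathbb R^n$ we prove
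$$\int\tfrac12|x-t(x)|^2d\mu-\tfrac12W_2(\mu,t_\sharp\mu)^2\le C\operatorname{Var}(\mu)\,\mathcal D(t)\tag{2}$$
with an absolute constant $C$. Under the assumptions of (1) we obtain
$$\|t-T^\star\|_{L^2(\mu)}\lesssim \mathcal D(t)+W_2(t_\sharp\mu,\nu).\tag{3}$$

It is classical that $\mathcal D(t)=0$ implies optimality: one integrates the Jacobian along segments. That argument gives no useful estimate in high dimension. The midpoint of two independent standard Gaussian points has norm about $\sqrt{n/2}$, so it lies in a region of exponentially small mass, which $\mathcal D(t)$ hardly sees. We replace segments by the faces of a least-squares convex approximation.

## 2 Optimal Transport Problem

### 2.1 Monge and Kantorovich Formulations

Throughout, $\mu$ and $\nu$ are probability measures on $\mathbb R^n$ with finite second moments, $\mu$ has a density, and the cost is $\frac12|x-y|^2$. We write $W_2(\mu,\nu)^2=\min\mathbb E|\xi-\eta|^2$, the minimum being over $\xi\sim\mu$ and $\eta\sim\nu$.

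By Brenier (1991), the optimal plan is unique and is induced by a map $T^\star=\nabla u^\star$, the only gradient of a convex function that pushes $\mu$ to $\nu$. We denote the Legendre transform by $*$ and put $v^\star=(u^\star)^*$.

### 2.2 Semi-Dual Problem

NOT solves $\sup_\psi\inf_tF(\psi,t)$, where
$$F(\psi,t)=\int\tfrac12|x-t(x)|^2d\mu+\int\psi\,d(\nu-t_\sharp\mu).$$
Put $v(y)=\frac12|y|^2-\psi(y)$. The first and second variations of $F$ in $t$ are given by
$$r(x)=\nabla v(t(x))-x\qquad\text{and}\qquad D^2v(t(x)).$$

### 2.3 Log-Concave Measures

We call $\mu$ log-concave if it has a density $e^{-V}$ on an open convex set $X$, with $V$ convex. Gaussian measures and uniform measures on convex bodies are examples. In the appendix we also allow such densities on affine subspaces, including point masses.

Write $\sigma^2=\operatorname{Var}(\mu)=\mathbb E|\xi-\mathbb E\xi|^2$ and $R=\operatorname{diam}X$. Let $C_P$ be the best constant in $\operatorname{Var}_\mu(g)\le C_P\int|\nabla g|^2d\mu$. We use three known bounds:
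$$\mathbb E|\xi-\mathbb E\xi|^4\le C\sigma^4,\qquad C_P\le C\sigma^2,\qquad C_P\le R^2/\pi^2.\tag{4}$$
The first follows from Borell (1974). The second is due to Kannan, Lovász and Simonovits (1995); see also Bobkov (1999). The third is the weighted Payne–Weinberger inequality (Ferone et al., 2012). The letter $C$ without a subscript always denotes an absolute constant.

### 2.4 Global and Local Optimality

The *Monge gap* of $t\in L^2(\mu)$ (Uscidda and Cuturi, 2023) is
$$\mathcal G(t)=\int\tfrac12|x-t(x)|^2d\mu-\tfrac12W_2(\mu,t_\sharp\mu)^2.$$
It vanishes exactly when $t$ is the optimal map onto its own image.

For a matrix $A$, let $A^s$ and $A^a$ be its symmetric and antisymmetric parts, let $|A|$ be its Frobenius norm, and put
$$\operatorname{neg}(A)=\max\{0,-\lambda_{\min}(A^s)\}.$$
For $t\in W^{1,2}_{\rm loc}(X)$ and $\alpha\ge0$, the *local defect* is
$$\mathcal D_\alpha(t)=\|\operatorname{neg}(Dt-\alpha I)\|_{L^2(\mu)}+\|(Dt)^a\|_{L^2(\mu)},\qquad \mathcal D=\mathcal D_0.$$

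## 3 Towards a Local Formulation

We first consider gradient maps. If a function is nearly convex at typical points, then its tangent planes nearly support it on a set of almost full measure, at all distances simultaneously.

**Theorem 1.** *Let $p\ge3/2$.*

*(i) Let $\mu$ be log-concave, $f\in W^{2,p}_{\rm loc}(X)$ and $\lambda>0$. There is a Borel set $G\subset X$ such that*
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\tfrac\lambda2|x'-x|^2\quad\text{for all }x,x'\in G,\tag{5}$$
*and*
$$\mu(X\setminus G)\le\Big(\frac2\lambda\Big)^p\int\operatorname{neg}(D^2f)^p\,d\mu.\tag{6}$$

*(ii) Let $\mu$ have a continuous positive density on an open convex set, and suppose that $\mu$ is not log-concave. There are $c>0$ and $\kappa>1$ with the following property. For every $k\ge1$ there is $f\in C^2(\mathbb R^{2kn})$ such that every Borel set $G$ satisfying (5) with $\lambda=1$ has*
$$\mu^{\otimes2k}(G^c)\ge c\,\kappa^k\int\operatorname{neg}(D^2f)^p\,d\mu^{\otimes2k}>0.$$

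Products of log-concave measures are log-concave. Among the measures considered in (ii), log-concavity is therefore necessary and sufficient for (6) to hold for all tensor powers with a common constant.

By (5), the function $f+\frac\lambda2|x|^2$ coincides on $G$ with a convex function, the supremum of its tangent planes at points of $G$.

**Remark 1.** Let $\mu$ be log-concave and let $t=\nabla f$ be $\Lambda$-Lipschitz. Suppose that $Dt\succeq\alpha I$, with $\alpha>0$, outside a set of mass $\theta$. Apply (i) to $f-\frac\alpha2|x|^2$ with $\lambda=\alpha$. Then $t$ is *exactly* optimal onto its image after discarding mass at most $(2+2\Lambda/\alpha)^{3/2}\theta$, in any dimension.

The proof resembles Riesz's rising sun lemma. We project $g=f+\frac\lambda2|x|^2$ in $L^2$ onto the convex functions and decompose the measure along the faces of the projection. The conditional measures are log-concave. Where they are point masses, the projection equals $g$. On every face, the covariance of $x$ and $\nabla g$ is nonpositive. For a log-concave measure that is not a point mass, this forces $\operatorname{neg}(D^2f)$ to have $L^{3/2}$ norm at least $\lambda/2$ on that face. Integrating over the faces gives (6).

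## 4 Stability of Transport Maps

### 4.1 Convergence

From now on $t$ need not be a gradient.

**Theorem 2.** *Let $\mu$ be log-concave and $t\in L^2(\mu)\cap W^{1,2}_{\rm loc}(X)$. For any random vectors $\xi,\xi'$ that both have law $\mu$,*
$$\mathbb E\langle t(\xi),\xi'-\xi\rangle\le\mathcal D(t)\Big(9\,\|\xi-\xi'\|_{L^4}^2+\sqrt{2C_P}\,\|\xi-\xi'\|_{L^2}\Big).\tag{7}$$
*In particular, $\mathcal G(t)\le C\sigma^2\mathcal D(t)$.*

**Theorem 3.** *Let $\mu$ and $t$ be as in Theorem 2, let $\nu$ be arbitrary, and put $\delta=W_2(t_\sharp\mu,\nu)$.*

*(i) If maps $t_k$ of this class satisfy $\mathcal D(t_k)\to0$ and $W_2(t_{k\sharp}\mu,\nu)\to0$, then $t_k\to T^\star$ in $L^2(\mu)$.*

*(ii) Let $\alpha,\beta\ge0$ with $\alpha+\beta>0$. Assume that $u^\star$ is $\beta$-strongly convex on $X$, and that at least one of $t$ and $T^\star$ is $\Lambda$-Lipschitz. If $X$ is bounded, then*
$$\|t-T^\star\|_{L^2(\mu)}\le\delta+\frac{2\Lambda}{\alpha+\beta}\big(\delta+10R\,\mathcal D_\alpha(t)\big).\tag{8}$$
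*For arbitrary $X$,*
$$\|t-T^\star\|_{L^2(\mu)}\le\delta+\frac{2\Lambda\delta}{\alpha+\beta}+C\Lambda\sigma\sqrt{\frac{\mathcal D_\alpha(t)}{\alpha+\beta}}.\tag{9}$$

With $\beta=0$ and a Lipschitz network $t$, these estimates assume no regularity of $\nu$ or $T^\star$. The constants then depend only on the source and on the learned map.

**Remark 2.** If $b^{-1}\mu_0\le\mu\le b\mu_0$ for a log-concave $\mu_0$, then (8) holds with $10bR$ in place of $10R$. This covers the setting of (1), where $X$ is bounded and convex, the density is bounded above and below, and Caffarelli's theory supplies $\beta>0$ and $\Lambda<\infty$. Taking $\alpha=0$ gives (3).

**Remark 3.** The bound on $\mathcal G$ is sharp up to $C$ for every $\mu$, since $t(x)=-x$ has $\mathcal G(t)=2\sigma^2$ and $\mathcal D(t)=1$. Both exponents in (3) are also sharp: take $\mu=\nu$ uniform on a disc, and let $t$ be a small rotation or a small translation.

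### 4.2 Stationary Points of the Numerical Algorithm

Gradient steps in $t$ can only be expected to reach approximate local minima of $F(\psi,\cdot)$. When one of the two marginals is log-concave, local conditions together with a small marginal error exclude spurious solutions.

**Theorem 4.** *Let $\psi\in C^2(\mathbb R^n)$ be arbitrary, and let $v$ and $r$ be as in Section 2.2.*

*(i) If $\mu$ is log-concave and $t$ is $\Lambda$-Lipschitz, then Theorems 2 and 3 apply with*
$$\mathcal D(t)\le\Lambda^2\|\operatorname{neg}(D^2v\circ t)\|_{L^2(\mu)}+2\Lambda\|Dr\|_{L^2(\mu)}.$$

*(ii) Suppose instead that $\nu$ is log-concave on a set $Y$ of diameter $R<\infty$. Let $\nabla v$ be $\Lambda$-Lipschitz, let $v^\star$ be $\beta$-strongly convex on $Y$, and let $\alpha,\beta\ge0$ with $\alpha+\beta>0$. Then every $t\in L^2(\mu)$ satisfies, with $\delta=W_2(t_\sharp\mu,\nu)$,*
$$\|t-T^\star\|_{L^2(\mu)}\le\delta+\frac2{\alpha+\beta}\Big(\|r\|_{L^2(\mu)}+\Lambda\delta+10R\,\|\operatorname{neg}(D^2v-\alpha I)\|_{L^2(\nu)}\Big).$$

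### 4.3 Sample Size

Let $0\le Z\le B$ have root mean square $s$, and let $\hat s$ be its empirical root mean square from $N$ samples. Then $\mathbb E(\hat s-s)^2\le\operatorname{Var}(Z^2)/(Ns^2)\le B^2/N$. For a $\Lambda$-Lipschitz map, $N$ fresh Jacobians therefore estimate $\mathcal D(t)$ with root mean square error at most $(1+\sqrt n)\Lambda/\sqrt N$. For a gradient map the error is at most $\Lambda/\sqrt N$.

In contrast, the Monge gap of the empirical measure can miss a gap of order $\sigma^2$ for exponentially many samples. Let $\mu$ be uniform on $[0,1]^n$ and $t_i(x)=x_i+\frac1{36}\sin72x_i$. This is a $3$-Lipschitz gradient map. It is not monotone in any coordinate, so $\mathcal G(t)$ is a positive constant times $n$.

For sample points $x_j$, a permutation $\tau$, and $d_j=|x_{\tau(j)}-x_j|$, we have
$$\sum_j\langle t(x_j),x_{\tau(j)}-x_j\rangle\le\sum_j\Big(\frac{\sqrt n}{36}d_j-\frac12d_j^2\Big).$$
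The empirical gap is thus zero unless two points are within distance $\sqrt n/18$. A ball of this radius has volume less than $4^{-n}$, so this has probability at most $N^24^{-n}$.

## 5 Discussion

### 5.1 Comparison with Previous Results

Makkuva et al. (2020), Rout et al. (2022), Fan et al. (2023) and Tarasov et al. (2026) bound the error of the map by duality gaps, assuming global convexity or $c$-concavity properties of the learned potential. Selitskiy and Millard (2026) remove those assumptions and use the optimal value instead. Ford (2026) and Ruan (2026) also derive map estimates from global optimality gaps. Other stability theorems, such as those of Gigli (2011) and OpenAI (2026), compare maps already known to be optimal onto their images.

All of these take global information as input. Theorem 2 produces such information from local data. We know of no earlier bound of this kind with dimension-free constants. The passage from (7) to (8) is a standard coupling argument; compare Gigli (2011) and Manole et al. (2024).

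In form, Theorem 2 is an analogue of the rigidity estimate of Friesecke, James and Müller (2002), with the positive semidefinite cone in place of the rotations. Theorem 1 is a one-sided, second-order relative of the pointwise Sobolev inequality of Hajłasz (1996), which has dimension-free versions due to Ambrosio, Bruè and Trevisan (2018). Those results control the full derivative, whereas (6) allows an arbitrarily large positive part of the Hessian. Ferreira Pinto Jr. (2024) proved a one-sided Poincaré inequality for coordinatewise monotonicity.

Several ingredients of the proof come from earlier work.

- Optimality conditions on the faces of a convex minimizer go back to Rochet and Choné (1998).
- The disintegration along faces was studied by Caravenna and Daneri (2010). Our use of it is modeled on needle decompositions (Klartag, 2017).
- Lemma 1 combines the Stein kernel of Fathi (2019) with a moment estimate of the type proved by Klartag (2014). We rederive the case needed here.
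- Lemma 2 adapts McCann's (1997) proof of the Brunn–Minkowski inequality.
- Lemma 3 uses Korevaar's (1983) concavity maximum principle.

### 5.2 Limitations

We treat only the quadratic cost. One marginal must be log-concave, or comparable to a log-concave measure as in Remark 2. The necessity in Theorem 1(ii) concerns (6), and we do not claim it for (2).

The defect $\mathcal D$ involves derivatives, so a rapidly oscillating map can be close to $T^\star$ and still fail the test. Finally, the marginal error $W_2(t_\sharp\mu,\nu)$ must be controlled separately, as for any generative model.

## References

- L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.* 339, 2018.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
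- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- L. Caravenna, S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* 258, 2010.
- J. Fan, S. Liu, S. Ma, H. Zhou, Y. Chen. Neural Monge map estimation and its applications. *TMLR*, 2023.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.
- V. Ferone, C. Nitsch, C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.* 23, 2012.
- R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. *FOCS*, 2024.
- W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
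- G. Friesecke, R. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.
- N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54, 2011.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5, 1996.
- R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.
- B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, 2014. Numbering as in arXiv:1309.2767.
- B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249, 2017.
- N. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.* 32, 1983.
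- A. Makkuva, A. Taghvaei, S. Oh, J. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.
- T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
- J.-C. Rochet, P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 1998.
- L. Rout, A. Korotin, E. Burnaev. Generative modeling with optimal transport maps. *ICLR*, 2022.
- Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
- A. Selitskiy, D. Millard. Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569, 2026.
- R. Tarasov et al. A statistical learning perspective on semi-dual adversarial neural optimal transport solvers. *ICLR*, 2026.
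- T. Uscidda, M. Cuturi. The Monge gap: a regularizer to learn all transport maps. *ICML*, 2023.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Auxiliary Results

Periodic means $\mathbb Z^n$-periodic, and $Q=[0,1)^n$. Let $\mathcal C$ be the set of convex functions $u$ on $\mathbb R^n$ such that $u-|x|^2/2$ is periodic.

If $u\in\mathcal C$, then $u^*\in\mathcal C$ and $\partial u(x+k)=\partial u(x)+k$ for $k\in\mathbb Z^n$. Since $u(x\pm e_i)-u(x)=\frac12\pm x_i$, we also have
$$|y-x|_\infty\le\tfrac12\quad\text{for }y\in\partial u(x).\tag{10}$$
The periodic parts of the functions in $\mathcal C$ are therefore uniformly Lipschitz, and they form a closed convex subset of $L^2(Q)$.

**Lemma 1.** *Let $m$ be a compactly supported log-concave probability measure with barycenter $b$. Let $g\in C^2(\mathbb R^n)$ satisfy $D^2g\succeq(\lambda-a)I$, where $a\ge0$ is continuous. Then*
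$$\int\langle x-b,\nabla g\rangle\,dm\ge\operatorname{Var}(m)\big(\lambda-2\|a\|_{L^{3/2}(m)}\big).$$

*Proof.* **Step 1: The moment map.** Convolve $m$ with a small Gaussian, restrict to a fixed large ball, and normalize. Both sides are continuous under this approximation. After a translation, we may thus assume that $b=0$ and that $m=e^{-V}dx$ on a ball, where $V$ is convex with bounded derivatives of all orders.

We use the following facts from Klartag (2014, Section 1, Theorem 1.1 and Lemma 4.3). There is a smooth convex $\varphi$ such that $e^{-\varphi}$ is a probability density which $\nabla\varphi$ pushes to $m$. Its Hessian $H$ is positive definite and bounded, and
$$\log\det H=V(\nabla\varphi)-\varphi.\tag{11}$$
Write $\mathbb E$ for integration against $e^{-\varphi}$, and put
$$Lw=\operatorname{tr}(H^{-1}D^2w)-\langle\nabla V(\nabla\varphi),\nabla w\rangle,\qquad\Gamma(w,\chi)=\langle H^{-1}\nabla w,\nabla\chi\rangle.$$
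Then $\mathbb E[\chi Lw]=-\mathbb E\Gamma(w,\chi)$ for smooth $w$ and smooth compactly supported $\chi$. We abbreviate $\Gamma(w)=\Gamma(w,w)$.

**Step 2: A differential inequality.** Fix $i$ and let $Z=H_{ii}$. Differentiating (11) twice in direction $e_i$ and using $D^2V\succeq0$ gives
$$LZ+Z\ge|H^{-1/2}(\partial_iH)H^{-1/2}|^2\ge\frac{|H^{-1/2}(\partial_iH)e_i|^2}{|H^{1/2}e_i|^2}=\frac{\Gamma(Z)}Z.$$
Hence $L\log Z\ge-1$.

**Step 3: Moments of $Z$.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k=\chi(\varphi/k)$ and $\eta(s)=\int_s^\infty(\chi')^2$. The function $L\varphi=n-\langle\nabla V(\nabla\varphi),\nabla\varphi\rangle$ is bounded, so
$$\mathbb E\Gamma(\chi_k)=k^{-1}\mathbb E[\eta(\varphi/k)L\varphi]\to0.$$
For $q>0$, multiply $L\log Z\ge-1$ by $\chi_k^2Z^q$ and integrate. With $I_k=\mathbb E[\chi_k^2Z^q\Gamma(\log Z)]$, this gives
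$$qI_k\le\mathbb EZ^q+2\|Z\|_\infty^{q/2}\,I_k^{1/2}\,(\mathbb E\Gamma(\chi_k))^{1/2}.$$
By Fatou's lemma, $q\,\mathbb E[Z^q\Gamma(\log Z)]\le\mathbb EZ^q$.

The inequality of Brascamp and Lieb (1976), $\operatorname{Var}(w)\le\mathbb E\Gamma(w)$, applied to $w=Z^{q/2}$, now yields
$$(1-q/4)\,\mathbb EZ^q\le(\mathbb EZ^{q/2})^2.$$
Taking $q=2$ and then $q=3$, we get
$$\mathbb EZ^2\le2(\mathbb EZ)^2,\qquad\mathbb EZ^3\le4\,\mathbb EZ\;\mathbb EZ^2\le8(\mathbb EZ)^3.$$
Summing over $i$ gives $(\mathbb E(\Delta\varphi)^3)^{1/3}\le2\,\mathbb E\Delta\varphi$.

**Step 4: Integration by parts.** The field $\nabla g(\nabla\varphi)$ and its derivative are bounded, so
$$\int\langle x,\nabla g\rangle\,dm=\mathbb E\operatorname{tr}\big(D^2g(\nabla\varphi)H\big)\ge\mathbb E\big[(\lambda-a(\nabla\varphi))\Delta\varphi\big].$$
The same identity for $|x|^2/2$ gives $\mathbb E\Delta\varphi=\operatorname{Var}(m)$. Hölder's inequality completes the proof. ∎

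For $u\in\mathcal C$, let $U$ be the set of differentiability points $x$ with $\nabla u(x)\in Q$. It is bounded, and its integer translates partition $\mathbb R^n$ up to a null set. Periodic functions thus have the same integral over $U$ and over $Q$.

Let $\omega=(\nabla u)_\sharp(dx|_U)$ and disintegrate
$$dx|_U=\int_Qm_y\,d\omega(y).$$
For $\omega$-a.e. $y$, the probability measure $m_y$ is concentrated on $\{\nabla u=y\}$. This set lies in the compact convex *face* $\Sigma_y=\partial u^*(y)$.

**Lemma 2.** *For $\omega$-a.e. $y$, the measure $m_y$ is log-concave.*

*Proof.* We use two facts about the gradient $S$ of a convex function and its a.e. derivative $DS$ (McCann, 1997, Section 4):

- For every Borel set $N$, $\int_{S^{-1}(N)}\det DS\le|N|$.
- If $S$ pushes a density $\rho$ to a density $\rho'$, then $\rho=\rho'(S)\det DS$ holds $\rho$-a.e.

**Step 1: Two measures with the same image.** Fix compact sets $A_0,A_1$ and numbers $\alpha_0,\alpha_1>0$. Put $A=(A_0+A_1)/2$, $\alpha=\sqrt{\alpha_0\alpha_1}$, and
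$$E=\{y\in Q:\ m_y(A_0)\ge\alpha_0,\ m_y(A_1)\ge\alpha_1,\ m_y(A)<\alpha\}.$$
Suppose that $\omega(E)>0$. The measures $\mu_i=\int_Em_y(\,\cdot\mid A_i)\,d\omega(y)$ are supported in $A_i$ and have densities at most $1/\alpha_i$. The map $\nabla u$ pushes both to $\omega|_E$.

**Step 2: Interpolation.** Let $\rho_k\to\omega|_E$ be mollifications with uniformly bounded supports. Let $S_i^k$ be the Brenier map from $\rho_k$ to $\mu_i$. Then $\det DS_i^k\ge\alpha_i\rho_k$ holds $\rho_k$-a.e.

By log-concavity of the determinant, $S^k=(S_0^k+S_1^k)/2$ satisfies $\det DS^k\ge\alpha\rho_k$. Hence $S^k_\sharp\rho_k\le\alpha^{-1}dx$.

**Step 3: Passing to the limit.** Let $\gamma$ be a weak limit point of $(\mathrm{id},S_0^k,S_1^k)_\sharp\rho_k$, with coordinates $(y,x_0,x_1)$. By stability of optimal plans (Villani, 2009, Theorem 5.20), its $(x_i,y)$-marginal is optimal between $\mu_i$ and $\omega|_E$. Brenier's theorem gives $y=\nabla u(x_0)=\nabla u(x_1)$, $\gamma$-a.e.

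The midpoint $x=(x_0+x_1)/2$ therefore lies in $A\cap\Sigma_y$. Its distribution is at most $\alpha^{-1}dx$, so $\gamma$-a.e. $u$ is differentiable at $x$ and $\nabla u(x)=y\in E$. Thus
$$\alpha\,\omega(E)\le|A\cap\{\nabla u\in E\}|=\int_Em_y(A)\,d\omega<\alpha\,\omega(E),$$
a contradiction. Hence $\omega(E)=0$.

**Step 4: Conclusion.** Let the $\alpha_i$ range over positive rationals and the $A_i$ over finite unions of closed rational cubes. For $\omega$-a.e. $y$ we get $m_y(\frac{A_0+A_1}2)^2\ge m_y(A_0)m_y(A_1)$ for all such sets.

Decreasing approximation extends this to all compact sets. Iteration and passage to the limit give $m_y((1-s)A_0+sA_1)\ge m_y(A_0)^{1-s}m_y(A_1)^s$ for $0<s<1$. By Borell (1974), this is equivalent to log-concavity. ∎

**Lemma 3.** *Let $u\in\mathcal C$, and let $A$ be a smooth periodic field of symmetric positive definite matrices. For every $\varepsilon>0$ there is $w_\varepsilon\in\mathcal C\cap C^2$ with*
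$$w_\varepsilon-\varepsilon\operatorname{tr}\big(A(\nabla w_\varepsilon)D^2w_\varepsilon\big)=u.\tag{12}$$
*As $\varepsilon\to0$, $w_\varepsilon\to u$ uniformly and $\nabla w_\varepsilon\to\nabla u$ a.e.*

*Proof.* **Step 1: Solutions are convex.** Let $w\in C^2$ solve (12), with $w-|x|^2/2$ periodic. The function
$$N(x,z)=w(x+z)+w(x-z)-2w(x)$$
is periodic in $x$ and equals $|z|^2+O(1)$, so it attains its minimum.

At a minimum, the gradients of $w$ at $x+z$, $x-z$ and $x$ coincide, and $D_x^2N\succeq0$. Equation (12) at these three points gives
$$N=\varepsilon\operatorname{tr}\big(A(\nabla w(x))D_x^2N\big)+u(x+z)+u(x-z)-2u(x)\ge0.$$
Hence $w\in\mathcal C$.

**Step 2: Existence.** Put $A_\tau=\tau A+(1-\tau)I$ for $\tau\in[0,1]$. Given a periodic $\phi\in C^{1,1/2}$, solve the linear equation
$$w-\varepsilon\operatorname{tr}\big(A_\tau(x+\nabla\phi)D^2w\big)=u$$
for $w=|x|^2/2+\phi'$ with $\phi'$ periodic. By the maximum principle and Schauder theory, $(\phi,\tau)\mapsto\phi'$ is a continuous compact map into $C^{1,1/2}$. It is constant in $\phi$ when $\tau=0$.

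Fixed points are uniformly bounded by the maximum principle. They are uniformly Lipschitz by Step 1 and (10). The Hölder gradient estimate for quasilinear equations (Gilbarg and Trudinger, 2001, Theorem 13.6), followed by Schauder estimates, bounds them in $C^{1,1/2}$ uniformly in $\tau$. The Leray–Schauder theorem (ibid., Theorem 11.6) gives a fixed point for $\tau=1$.

**Step 3: Convergence.** By convexity, $0\le w_\varepsilon-u\le\varepsilon\|A\|_\infty\Delta w_\varepsilon$, and $\int_Q\Delta w_\varepsilon=n$. So $w_\varepsilon\to u$ in $L^1(Q)$, and uniformly by (10). The gradients then converge at every differentiability point of $u$. ∎

## Appendix B. Proof of Theorem 1

We first prove a periodic version.

**Proposition 1.** *Let $g\in C^2(\mathbb R^n)$ with $g-|x|^2/2$ periodic. Suppose that $D^2g\succeq(\lambda-a)I$, where $\lambda>0$ and $a\ge0$ is continuous and periodic. Let $u$ be the nearest point to $g$ in $\mathcal C$ for the $L^2(Q)$ norm. Then, for $p\ge3/2$,*
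$$|\{x\in Q:g(x)\ne u(x)\}|\le(2/\lambda)^p\int_Qa^p\,dx.$$

*Proof.* The function $h=g-u$ is periodic and Lipschitz, and
$$\int_Qh\,(w-u)\,dx\le0\quad\text{for all }w\in\mathcal C.\tag{13}$$
Let $m_y$, $\omega$ and $\Sigma_y$ be associated with $u$ as in Appendix A. Below, $\zeta$ is any smooth positive periodic function.

**Step 1: The residual has mean zero on faces.** The functions
$$w_s(x)=\sup_y\big[\langle x,y\rangle-u^*(y)+s\zeta(y)\big],\qquad s\in\mathbb R,$$
belong to $\mathcal C$ and satisfy $|w_s-u|\le|s|\|\zeta\|_\infty$. At a differentiability point $x$ of $u$, the maximizers tend to $\nabla u(x)$ as $s\to0$. Hence $(w_s-u)/s\to\zeta(\nabla u)$ a.e.

Using both signs of $s$ in (13), we obtain
$$\int_Qh\,\zeta(\nabla u)\,dx=0.\tag{14}$$
Since $\zeta$ is arbitrary, $\int h\,dm_y=0$ for $\omega$-a.e. $y$.

**Step 2: A second family of variations.** We claim that for every $\Phi\in\mathcal C\cap C^1$,
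$$\int_Q\zeta(\nabla u)\,\langle\nabla h,\,x-\nabla\Phi(\nabla u)\rangle\,dx\le n\|h\|_\infty\|\nabla\zeta\|_\infty\sqrt{2\|\Phi-u^*\|_\infty}.\tag{15}$$
By mollifying $\Phi$ and taking a convex combination with $|y|^2/2$, we may assume that $\Phi$ is smooth and $D^2\Phi\succ0$.

Let $w=w_\varepsilon$ be given by Lemma 3 with $A=\zeta D^2\Phi$. The field $e=\nabla\Phi(\nabla w)-x$ is periodic, and
$$\operatorname{div}e+n=\operatorname{tr}\big(D^2\Phi(\nabla w)D^2w\big)\ge0.$$
By (12) and (13), $\int_Qh\,\zeta(\nabla w)(\operatorname{div}e+n)\le0$. Integrating by parts,
$$-\int_Q\zeta(\nabla w)\langle\nabla h,e\rangle\le\int_Qh\,\langle\nabla\zeta(\nabla w),D^2w\,e\rangle-n\int_Qh\,\zeta(\nabla w).\tag{16}$$

To bound the first term on the right, consider the periodic $C^1$ function
$$B=\Phi(\nabla w)+w-\langle x,\nabla w\rangle=(\Phi-w^*)(\nabla w).$$
Its gradient is $D^2w\,e$. Since $\operatorname{div}e\ge-n$ and $\int_Q\operatorname{div}e=0$, we have $\int_Q|\operatorname{div}e|\le2n$. Therefore
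$$\int_Q\langle e,D^2w\,e\rangle=-\int_QB\operatorname{div}e\le2n\|\Phi-w^*\|_\infty.$$
Convexity of $w$ gives $|D^2w\,e|^2\le\Delta w\,\langle e,D^2w\,e\rangle$. Since $\int_Q\Delta w=n$, the Cauchy–Schwarz inequality yields
$$\int_Q|D^2w\,e|\le n\sqrt{2\|\Phi-w^*\|_\infty}.$$

Let $\varepsilon\to0$ in (16). Then $w^*\to u^*$ uniformly, and the last term tends to zero by (14). This proves (15).

**Step 3: The covariance is nonpositive on faces.** Fix $z\in\mathbb Q^n$. For $0<s<1$ put
$$u_s=(1-s)u+\tfrac s2|x|^2,\qquad\Phi_s(y)=u_s^*(y+sz)-s\langle z,y\rangle.$$
Then $\Phi_s\in\mathcal C\cap C^1$, and $\Phi_s\to u^*$ uniformly as $s\to0$. The point $\nabla\Phi_s(y)+sz$ minimizes
$$x\mapsto(1-s)\big(u(x)-\langle x,y\rangle\big)+\tfrac s2|x-y-z|^2.$$
The first term is minimized exactly on $\Sigma_y$. Hence $\nabla\Phi_s(y)\to\pi_y(y+z)$ for every $y$, where $\pi_y$ is the nearest-point projection onto $\Sigma_y$.

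Apply (15) to $\Phi_s$ and let $s\to0$. Dominated convergence applies by (10). Since $\zeta$ is arbitrary and $\nabla h=\nabla g-y$ holds $m_y$-a.e., we get
$$\int\langle\nabla g(x)-y,\ x-\pi_y(y+z)\rangle\,dm_y(x)\le0$$
for $\omega$-a.e. $y$. Outside one null set this holds for all $z\in\mathbb Q^n$, and then for all $z\in\mathbb R^n$ by continuity.

The barycenter $b_y$ of $m_y$ lies in $\Sigma_y$. Choosing $z=b_y-y$ gives
$$\int\langle\nabla g,x-b_y\rangle\,dm_y\le0.\tag{17}$$

**Step 4: Integrating over faces.** If $m_y$ is a point mass, Step 1 shows that $h=0$ at that point. Otherwise $\operatorname{Var}(m_y)>0$, and Lemmas 1 and 2 with (17) give
$$\lambda\le2\|a\|_{L^{3/2}(m_y)}\le2\|a\|_{L^p(m_y)}.$$
In both cases $m_y(h\ne0)\le(2/\lambda)^p\int a^p\,dm_y$. Integrating with respect to $\omega$ completes the proof. ∎

For a convex body $K$ with support function $h_K$, define
$$P_K(x)=\int_{S^{n-1}}\big(\langle x,\theta\rangle-h_K(\theta)\big)_+^3\,d\theta.$$
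This function is convex and $C^2$. It vanishes on $K$ together with its first two derivatives, and $D^2P_K\succ0$ outside $K$.

*Proof of Theorem 1.*

**Step 1: A closure principle.** Call a set $S\subset\mathbb R^n\times\mathbb R\times\mathbb R^n$ *$\delta$-admissible* if
$$s'\ge s+\langle y,x'-x\rangle-\tfrac\lambda2|x'-x|^2-\delta\quad\text{for all }(x,s,y),(x',s',y')\in S.$$
This property passes to the closure of $S$. To prove (i), it suffices to find a closed $0$-admissible set of the required mass for the law of $(x,f(x),\nabla f(x))$ under $\mu$, and to let $G$ be its preimage.

Suppose that probability measures $\Pi_k$ converge weakly to $\Pi$, and that $S_k$ is closed and $\delta_k$-admissible with $\delta_k\to0$. Then there is a closed $0$-admissible $S$ with
$$\Pi(S)\ge\limsup_k\Pi_k(S_k).$$
Indeed, along a subsequence realizing the upper limit, $\Pi_k|_{S_k}$ converges weakly to a measure $\Pi'\le\Pi$. Let $S$ be its support. Every point of $S$ is a limit of points of $S_k$ along this subsequence, so $S$ is $0$-admissible.

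**Step 2: Uniform measures.** Let $\mu$ be uniform on a convex body $K$, and let $f\in C_c^\infty(\mathbb R^n)$. Choose a centered open ball $B_\ell$ containing $K$ and the support of $f$.

For $j\ge1$ put $a_j=\operatorname{neg}(D^2f+jD^2P_K)$. Then $a_j\le\operatorname{neg}(D^2f)$, with equality on $K$, and $a_j\to0$ outside $K$. Thus
$$\int_{\mathbb R^n}a_j^p\to\int_K\operatorname{neg}(D^2f)^p.$$

On $B_{4\ell}$, let $\Psi$ be the regularized maximum of $jP_K$ and $\frac M2(|x|^2-4\ell^2)$. Here the regularized maximum is a smooth convex function, nondecreasing in both arguments, that equals the maximum when they differ by at least $1$. For large $M$, the function $\Psi$ equals $jP_K$ on $B_\ell$ and equals the quadratic for $3\ell\le|x|<4\ell$. Extend it by that quadratic. It is then convex and $C^2$ on $\mathbb R^n$.

The function $g=f+\Psi+\frac\lambda2|x|^2$ satisfies $D^2g\succeq(\lambda-a_j)I$, and $g-\frac{M+\lambda}2|x|^2$ is constant outside $B_{3\ell}$. Extend this difference, and $a_j$, periodically from $[-4\ell,4\ell]^n$.

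Proposition 1 applies after rescaling space and $g$, which multiplies $\lambda$ and $a_j$ by the same factor. So $g$ agrees with a convex function $u$ on $K$, outside a set of volume at most $(2/\lambda)^p\int a_j^p$. Also $\nabla g=\nabla u$ a.e. on $\{g=u\}$. Since $\Psi$ and $\nabla\Psi$ vanish on $K$, inequality (5) holds on the subset of $K$ where both equalities hold. Let $j\to\infty$ and use Step 1.

**Step 3: Log-concave measures.** Let $K\subset X$ be a compact convex body, and let $f$ be smooth near $K$. For $N>\max_K|V|$, the set
$$K_N=\big\{(x,z)\in K\times\mathbb R^N:\ |z|\le N^{-1}\big(1-V(x)/N\big)\big\}$$
is a convex body. The $x$-marginal of its uniform measure has density proportional to $(1-V/N)^N$. It converges in total variation to $\mu(\,\cdot\mid K)$.

Apply Step 2 in $\mathbb R^{n+N}$ to $(x,z)\mapsto f(x)$, cut off away from $K_N$. The extra variables do not change $\operatorname{neg}(D^2f)$ on $K_N$. Since $|z-z'|\le4/N$, the triples $(x,f(x),\nabla f(x))$ arising from the resulting set are $8\lambda/N^2$-admissible. The constant in (6) does not depend on $N$, so Step 1 proves (i) for $\mu(\,\cdot\mid K)$.

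**Step 4: Proof of (i).** Let $f\in W^{2,p}_{\rm loc}(X)$. Its mollifications converge in $W^{2,p}$ near $K$, and $\operatorname{neg}$ is Lipschitz. By Steps 1 and 3, statement (i) holds for $f$ and $\mu(\,\cdot\mid K)$. Let $K$ increase to $X$ and use Step 1 once more.

**Step 5: Proof of (ii).** Let $\rho$ be the density. It is continuous and not log-concave, so there are $m$ and $e$ with $\rho(m)^2<\rho(m+e)\rho(m-e)$. Put $q(s)=\rho(m+se)\rho(m-se)$. Choose $q_0>0$, $\kappa>1$ and $0<\eta<\frac14$ such that
$$q(s)\le q_0\ \text{ for }|s|\le\eta,\qquad q(s)\ge\kappa q_0\ \text{ for }1-\eta\le|s|\le1.$$
Fix a smooth $\phi$ with $\phi(s)=-4|s|$ for $|s|\ge\eta$.

In $\mathbb R^{2kn}$ let $E=(e,-e,\dots,e,-e)$, and write $x=(m,\dots,m)+sE+z$ with $z\perp E$. Let $K=\{|s|\le1,\ |z|\le\varepsilon\}$. Take $\varepsilon\le|E|$ so small that the density of $\mu^{\otimes2k}$ on $K$ lies between $q(s)^k/2$ and $2q(s)^k$. Define
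$$f=|E|^2\phi(s)+jP_K.$$

Suppose that $x$ and $x'$ lie in the opposite ends $K\cap\{s\ge1-\eta\}$ and $K\cap\{s\le\eta-1\}$. Then
$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle=-8|s'||E|^2\le-6|E|^2,$$
while $\frac12|x-x'|^2\le4|E|^2$. A set $G$ satisfying (5) with $\lambda=1$ must therefore miss one end entirely. Hence
$$\mu^{\otimes2k}(G^c)\ge\tfrac14\eta|K|(\kappa q_0)^k.$$

As $j\to\infty$, the integral of $\operatorname{neg}(D^2f)^p$ over $K^c$ tends to zero. Its integral over $K$ is positive and at most $2\eta|K|q_0^k\|\phi''\|_\infty^p$. For large $j$, this proves (ii) with $c=1/(12\|\phi''\|_\infty^p)$. ∎

## Appendix C. Proofs of Theorems 2–4 and Remark 2

*Proof of Theorem 2.* Norms of functions are taken in $L^2(\mu)$. We may assume $\mathcal D(t)<\infty$.

**Step 1: Removing the curl.** We show that $t=\nabla f+w$, where $f\in W^{2,2}_{\rm loc}(X)\cap L^2(\mu)$ and
$$\|(Dw)^s\|\le\|(Dt)^a\|,\qquad\|w\|\le\sqrt{2C_P}\,\|(Dt)^a\|.\tag{18}$$

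First suppose that $X$ is smooth and bounded, and that $V$ and $t$ are smooth on $\overline X$. Solve the Neumann problem for $f$ so that $w=t-\nabla f$ is tangent to $\partial X$ and $\operatorname{div}(e^{-V}w)=0$. The standard Bochner computation gives
$$\operatorname{div}\big(e^{-V}Dw\,w\big)=e^{-V}\big(|(Dw)^s|^2-|(Dw)^a|^2+\langle w,D^2V\,w\rangle\big).$$
On the boundary, with outer normal $\mathbf n$, convexity of $X$ gives $\langle Dw\,w,\mathbf n\rangle=-\langle w,D\mathbf n\,w\rangle\le0$. Integrating and using $(Dw)^a=(Dt)^a$, we obtain the first bound in (18).

In general, exhaust $X$ by relatively compact smooth convex sets. On each, mollify $V$ and $t$ so that the errors in $C^0$ and $W^{1,2}$, respectively, tend to zero. After subtracting constants, the resulting fields have a subsequence converging weakly in $W^{1,2}_{\rm loc}(X)$. The limit $w$ has $(Dw)^a=(Dt)^a$ and satisfies the first bound by lower semicontinuity.

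Subtract the mean of $w$. The Poincaré inequality then gives the second bound. The field $t-w\in L^2(\mu)$ has a symmetric Jacobian on a convex set, so it equals $\nabla f$. Finally $f\in L^2(\mu)$, again by the Poincaré inequality.

By (18), the function $a=\operatorname{neg}(D^2f)$ satisfies $\|a\|\le\mathcal D(t)$.

**Step 2: A pointwise inequality.** For $j\in\mathbb Z$, apply Theorem 1(i) with $p=3/2$ and $\lambda=2^j$ to $f+2^{j-1}|x|^2$. We get sets $G_j$ on which
$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge-2^j|x-x'|^2,$$
and
$$\mu(X\setminus G_j)\le2^{3/2}\,2^{-3j/2}\int_{\{a>2^j\}}a^{3/2}d\mu.$$

Let $M(x)=\sup\{2^j:x\notin G_j\}$, with $\sup\emptyset=0$. Then
$$\|M\|^2\le\sum_j4^j\mu(X\setminus G_j)\le2^{3/2}\int a^{3/2}\sum_{2^j<a}2^{j/2}\,d\mu\le10\|a\|^2.$$
Two points $x,x'$ lie in every $G_j$ with $2^j>\max\{M(x),M(x')\}$. Hence, whenever $M(x)$ and $M(x')$ are finite,
$$\langle\nabla f(x),x'-x\rangle\le f(x')-f(x)+2\max\{M(x),M(x')\}\,|x-x'|^2.\tag{19}$$

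**Step 3: Integration.** Since $\mathbb Ef(\xi')=\mathbb Ef(\xi)$, inequality (19) and the Cauchy–Schwarz inequality give
$$\mathbb E\langle t(\xi),\xi'-\xi\rangle\le2\sqrt2\,\|M\|\,\|\xi-\xi'\|_{L^4}^2+\|w\|\,\|\xi-\xi'\|_{L^2}.\tag{20}$$
As $2\sqrt{20}<9$, this proves (7).

By the gluing lemma, we can choose $\xi'$ so that $(\xi',t(\xi))$ is an optimal coupling. The left side of (7) then equals $\mathcal G(t)$, and (4) bounds the right side by $C\sigma^2\mathcal D(t)$. ∎

Put $d=\|\xi-\xi'\|_{L^2}$. Since the two laws agree, $\mathbb E\langle\xi,\xi'-\xi\rangle=-d^2/2$. For bounded $X$ we also have $\|\xi-\xi'\|_{L^4}^2\le Rd$. Applying (7) to $t-\alpha\,\mathrm{id}$ and using (4), we obtain
$$\mathbb E\langle t(\xi),\xi'-\xi\rangle+\tfrac\alpha2d^2\le\begin{cases}10R\,d\,\mathcal D_\alpha(t)&\text{if }R<\infty,\\ C\sigma^2\,\mathcal D_\alpha(t)&\text{in general.}\end{cases}\tag{21}$$

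*Proof of Theorem 3.*

**Step 1: Proof of (i).** By Theorem 2, the costs of the maps $t_k$ converge to $\frac12W_2(\mu,\nu)^2$. The optimal plan is unique, so $(\mathrm{id},t_k)_\sharp\mu\to(\mathrm{id},T^\star)_\sharp\mu$ weakly, and the second moments converge. Thus $\|t_k-S\|\to\|T^\star-S\|$ for every bounded continuous map $S$. Approximating $T^\star$ in $L^2(\mu)$ by such maps proves (i).

**Step 2: Proof of (ii).** By the gluing lemma, choose $\xi,\xi'\sim\mu$ with $\|t(\xi)-T^\star(\xi')\|_{L^2}=\delta$. The function $u^\star$ is integrable by the Poincaré inequality, and its $\beta$-strong convexity gives
$$\mathbb E\langle T^\star(\xi'),\xi'-\xi\rangle\ge\tfrac\beta2d^2.$$
The left side of (21) is therefore at least $\frac{\alpha+\beta}2d^2-\delta d$. The two cases of (21) give, respectively,
$$d\le\frac{2\big(\delta+10R\,\mathcal D_\alpha(t)\big)}{\alpha+\beta},\qquad d\le\frac{2\delta}{\alpha+\beta}+C\sigma\sqrt{\frac{\mathcal D_\alpha(t)}{\alpha+\beta}}.$$
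If either $t$ or $T^\star$ is $\Lambda$-Lipschitz, the triangle inequality gives $\|t-T^\star\|\le\delta+\Lambda d$. ∎

*Proof of Remark 2.* Construct $f$, $w$ and $M$ for the map $t-\alpha\,\mathrm{id}$ using $\mu_0$. Inequality (19) is pointwise, so (20) also holds for $\xi,\xi'\sim\mu$, with norms in $L^2(\mu)$. Passing from $\mu$ to $\mu_0$ and back costs a factor $\sqrt b$ each time. So the first case of (21) holds with $10bR$, and the rest of the proof is unchanged. ∎

*Proof of Theorem 4.*

**Step 1: Proof of (i).** Put $J=Dt$ and $H=D^2v\circ t$. The chain rule gives $Dr=HJ-I$ a.e., so
$$J^{\mathsf T}=J^{\mathsf T}HJ-J^{\mathsf T}Dr.$$
The first term is symmetric and bounded below by $-\Lambda^2\operatorname{neg}(H)I$. The second has Frobenius norm at most $\Lambda|Dr|$. Hence $\operatorname{neg}(J)\le\Lambda^2\operatorname{neg}(H)+\Lambda|Dr|$ and $|J^a|\le\Lambda|Dr|$.

**Step 2: Proof of (ii).** Let $\xi\sim\mu$ and $\eta'=T^\star(\xi)$. Choose $\eta\sim\nu$ with $\|t(\xi)-\eta\|_{L^2}=\delta$, and put $d=\|\eta-\eta'\|_{L^2}$. Then
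$$\|\nabla v(\eta)-\xi\|_{L^2}\le\|r\|+\Lambda\delta.$$
Since $\xi=\nabla v^\star(\eta')$ almost surely, strong convexity gives $\mathbb E\langle\xi,\eta'-\eta\rangle\ge\frac\beta2d^2$.

Apply (21) to the measure $\nu$, the map $\nabla v$ and the pair $(\eta,\eta')$. We obtain
$$\tfrac{\alpha+\beta}2d^2-(\|r\|+\Lambda\delta)\,d\le10R\,d\,\|\operatorname{neg}(D^2v-\alpha I)\|_{L^2(\nu)}.$$
The claim follows because $\|t-T^\star\|\le\delta+d$. ∎
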